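\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode}

\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}\def\cJ{\mathcal{J}}\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Sharp Thresholds for Detecting Sponsored Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system with $m$ items may secretly devote a fraction $\gamma$ of its recommendations to a pool of $A$ ads. Krishnasamy, Sen, Oh and Shakkottai showed that $\omega(\gamma^{-1}\log m)$ collaborating users can expose it from binary feedback. We ask how many users and how many recommendations are really needed. We give a test that succeeds whenever their theorem applies and whose guarantees do not involve $m$. Suppose that every user likes at least $f$ items, and put $\rho=\gamma f/A$ and $\kappa=\log(f/A)/(\log\rho-1+1/\rho)$. When the parameters scale polynomially and $\kappa$ tends to a non-integer, we prove that exactly $\lfloor\kappa\rfloor+1$ users and $(1+o(1))\lfloor\kappa\rfloor A/\gamma$ recommendations are necessary and sufficient. This holds under i.i.d.\ estimation noise of unknown distribution. Without noise, the formula for the number of recommendations stays sharp down to any constant $\rho>1$.
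\end{abstract}

\section{Introduction}

A user who receives a poor recommendation cannot tell an honest mistake from an unlabeled advertisement. A group of users can do better, because honest mistakes are scattered over the database while advertisements come from a small pool. Each member of such a group must be recruited and must evaluate what is shown. The cost of an audit is therefore measured by the number $n$ of collaborating users, called \emph{players}, and by the total number of recommendations they evaluate.

Krishnasamy, Sen, Oh and Shakkottai \cite{ksos} introduced a model for this problem and an algorithm, BiAD, which looks for a small set of items with many complaints. Their Theorem~1 bounds the Type~I error over $Q$ rounds by $O(Q/\sqrt m)$. It guarantees that a pool $\cA$ of $A\le Q$ ads is detected within $A$ rounds, except with probability $e^{-\Omega(\gamma n)}$, provided that
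\begin{equation}\label{eq:old}
\gamma n=\omega(\log m),\qquad
\gamma=\omega\Big(\frac{p(A)}{nA}\Big),\qquad
\sum_{u=1}^n f_u(\eta,\cA)=o(\gamma nA).
\end{equation}
Here $p(A)$ bounds the expected number of honest mistakes on $A$ fixed items in $A$ rounds, and $f_u(\eta,\cA)$ is the number of ads that player $u$ likes. The theorem thus asks for $\omega(\gamma^{-1}\log m)$ players and $\omega(\gamma^{-1}A\log m)$ recommendations, and it comes with no converse. This leaves the question: \emph{What is the smallest audit that exposes a biased engine?}

\subsection{Contributions of this paper}

\noindent\textbf{A guarantee free of the database size.}
We analyze a multi-scale version of BiAD with new thresholds (Theorem~\ref{thm:main}). Its Type~I error is at most any prescribed $\delta$, over any number of rounds. Suppose that honest mistakes fall on any $A$ fixed items at rate at most $\phi$. Then $k$ complaints per ad are enough to detect a bias probability of about $\phi^{1-1/k}$. The theorem covers the full noise model of \cite{ksos}, and its hypotheses follow from \eqref{eq:old}. It also allows a constant fraction of the ads to be liked, where \eqref{eq:old} allows a fraction $o(\gamma)$.

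\medskip\noindent\textbf{Matching lower bounds.}
We construct biased engines whose output is asymptotically indistinguishable from that of an objective engine. They show that the algorithm is optimal in the number of recommendations, including the leading constant, and in the exact number of players when that number is bounded (Theorem~\ref{thm:sharp}). We also find the smallest bias that an unlimited number of players can detect in a short audit (Proposition~\ref{prop:floor}).

\subsection{Related Work}

The model, and the idea of summing the largest complaint counts, are from \cite{ksos}. We know of no later improvement of that theorem and of no lower bound in its model. Other statistical audits of recommender systems test different properties, such as envy-freeness \cite{do} or closeness to a reference feed \cite{hr}.

Sharp boundaries for detecting sparse signals in counts are known for Poisson and multinomial data with a specified null distribution \cite{acw,bm}. Bounds on the largest count that do not depend on the alphabet size are known for i.i.d.\ draws \cite{sw}. In our problem both hypotheses are composite and adaptive.

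Our upper bound builds on the idea of describing a set by positions in the sample. This idea comes from sample compression \cite{lw} and from sequential covering in online learning \cite{bps,alon}. It does not apply directly, since an engine sees the estimates for all players before it chooses the weights for any of them. We therefore also describe items by their positions in the engine's rankings, and we weight the descriptions so that the exponent remains sharp.

\section{System Model}

We use the model of \cite{ksos}.

\medskip\noindent\textbf{Notation:}
Logarithms are natural and $[m]=\{1,\dots,m\}$. We put $h(\rho)=\log\rho-1+1/\rho$ for $\rho\ge1$, and $h(\rho)=0$ for $\rho<1$. As a function of $\log\rho$, $h$ is nondecreasing and $1$-Lipschitz.

\subsection{User-Item Database}

Player $u\in[n]$ has a fixed rating $R_{ui}$ for item $i\in[m]$. The item is \emph{effective} for $u$ if $R_{ui}\ge\eta$. The set of ineffective items is $\cI_u$, and $f_u(\eta,\cC)=|\cC\setminus\cI_u|$.

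In each round $l\le Q\le m$, each player is shown one item that this player has not seen before. A pair $s=(u,l)$ is a \emph{slot}, and $X_s$ is the item shown in it. Slots are ordered by round and then by player.

\subsection{Recommendation Engine}

\subsubsection{Objective Recommendation Engine}

Let $\cH_{l-1}$ be the entire history before round $l$. The engine forms estimates $\hat R_{ui}(l)=R_{ui}+\epsilon_{ui}(l)$. The noise rows $\epsilon_u(l)$ are independent of one another and of $\cH_{l-1}$. For each slot $s=(u,l)$ of the round, the engine then chooses a distribution $W_s$ on the items unseen by $u$. On these items it must be \emph{monotone}: $\hat R_{ui}(l)\ge\hat R_{uj}(l)$ implies $W_s(i)\ge W_s(j)$. Otherwise the choice may depend arbitrarily on the history and on all the estimates. Given all of this, the items $X_s\sim W_s$ of the round are drawn independently.

The \emph{list} of slot $s$ consists of the items unseen by $u$ in decreasing order of estimate, with ties ordered by index. A \emph{leading set} is a nonempty initial segment of the list that does not split a tie. Monotonicity says exactly that $W_s$ is a mixture of uniform distributions on leading sets. In particular, the item in position $r$ has weight at most $1/r$.

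\subsubsection{Biased Recommendation Engine}

A biased engine has a pool $\cA$ of $A$ ads. In each slot it tosses a fresh coin with success probability $\gamma$. On success it shows an unseen ad of its choice, if the player has one left. In all other cases it may show any unseen item.

\subsection{Exposure}

A test needs some bound on how strongly honest mistakes can concentrate. For an objective engine, a slot $s=(u,l)$ and $\cC\subseteq[m]$, define
\[
\psi_s(\cC)=\max_{\cL\text{ leading}}\frac{|\cL\cap\cC\cap\cI_u|}{|\cL|},
\qquad\text{so that}\qquad W_s(\cC\cap\cI_u)\le\psi_s(\cC).
\]
This quantity depends only on $\epsilon_u(l)$ and on the $l-1$ items already seen by $u$. Let $e_s(\cC)$ be its expectation over $\epsilon_u(l)$, maximized over those $l-1$ items. Then $e_s$ is a deterministic, nondecreasing set function.

\begin{definition}[Exposure bound]
A function $\phi(a,t)\in(0,1]$ is an exposure bound if
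$\sum_{u\le n}\sum_{l\le t}e_{(u,l)}(\cC)\le nt\,\phi(a,t)$ whenever $|\cC|\le a$.
\end{definition}

The value $1$ is always valid. Lemma~\ref{lem:exposure} justifies the following three choices.
\begin{enumerate}[label=(E\arabic*)]
\item For arbitrary noise, $\phi(t,t)=\min\{1,p(t)/(nt)\}$, where
\[
p(t)=\max_{|\cC|=t}\sum_{u\le n}\sum_{l\le t}\sum_{i\in\cC\cap\cI_u}
\EE\,\frac1{\max\{1,\,|\{j:\hat R_{uj}(l)\ge\hat R_{ui}(l)\}|-l+1\}}.
\]
This is the quantity used by BiAD. We read a term of \cite{ksos} with a nonpositive denominator as $1$, the trivial bound on a weight, and we ignore the trivial case $p(t)=0$.
\item If there is no noise and every player has at least $f\ge t$ effective items,
$\phi(a,t)=\alpha_{a,t}:=a/(a+f-t+1)$.
\item If each noise row has i.i.d.\ entries, with any distribution, and every player has at least $f\ge t$ effective items, $\phi(a,t)=\alpha_{a,t}\log(e/\alpha_{a,t})$.
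\end{enumerate}

\section{Anomaly Detection Algorithm and Theoretical Results}

\subsection{Anomaly Detection System}

The players report the items they were shown and whether each was effective. From these reports a test decides whether to accept the hypothesis $H_1$ that the engine is biased. Accepting $H_1$ for an objective engine is a Type~I error. Failing to accept it for a biased engine is a Type~II error.

\subsection{Algorithm}

Let $B_i(t)$ be the number of players who were shown item $i$ in the first $t$ rounds and found it ineffective. Let $S_a(t)$ be the sum of the $a$ largest of these counts. For $\phi\in(0,1]$ put
\[
\tau(\phi)=\frac1{\log(e/\phi)},\qquad
w(\phi)=\Big\lceil\frac3{\phi\,\tau(\phi)}\Big\rceil,\qquad
\Lambda(\phi)=\log\big(w(\phi)(6+2\log w(\phi))\big).
\]
As $\phi\to0$, we have $\tau(\phi)\to0$ and $\Lambda(\phi)\sim\log(1/\phi)$. Given a level $\delta\in(0,1)$, the threshold $T(a,t)$ is the positive solution $x$ of
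\begin{equation}\label{eq:threshold}
x\Big[h\Big(\frac{x}{nt\phi}\Big)-\tau(\phi)\Big]
=a\Lambda(\phi)+\log\frac{a(a+1)t(t+1)}{\delta},\qquad \phi=\phi(a,t).
\end{equation}
The solution is unique, because the left side increases strictly to infinity once it is positive. The algorithm needs neither $A$ nor $\gamma$.

\begin{algorithm}[h]
\caption{Multi-scale BiAD}\label{alg}
\begin{algorithmic}
\For{$t=1,\dots,Q$}
\State Update and sort the counts $B_i(t)$.
\If{$S_a(t)\ge T(a,t)$ for some $a\in[m]$}
\State Accept $H_1$ and halt.
\EndIf
\EndFor
\State Reject $H_1$.
\end{algorithmic}
\end{algorithm}

Let $\nu(t)=n\,\EE\min\{\Bin(t,\gamma),A\}$ be the expected number of ads that the coins force in $t$ rounds. It equals $\gamma nt$ for $t\le A$. In general it is at least $(1-(2A)^{-1/2})\,n\min\{\gamma t,A\}$, by Lemma~\ref{lem:ads}.

\begin{theorem}\label{thm:main}
For all $m$, $n$ and $Q$, Algorithm~\ref{alg} has the following properties.
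\begin{enumerate}[label=(\Roman*)]
\item Type I Error: For an objective engine with exposure bound $\phi$, it accepts $H_1$ with probability at most $\delta$.
\item Type II Error: For a biased engine, fix $t\le Q$ and $\xi\in(0,1)$, and put
\[
x=(1-\xi)\nu(t)-\sum_{u=1}^nf_u(\eta,\cA).
\]
If $x\ge T(A,t)$, it accepts $H_1$ within $t$ rounds with probability at least $1-e^{-\xi^2\nu(t)/2}$. With $k=x/A$ and $\phi=\phi(A,t)$, the condition $x\ge T(A,t)$ holds whenever
\begin{equation}\label{eq:simple}
x\ge\log\frac{A(A+1)t(t+1)}\delta
\quad\text{and}\quad
\frac{x}{nt}\ge e^3\,\phi^{1-1/k}\Big(6\log\frac e\phi\Big)^{2/k}.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Optimality}

Consider rating matrices in which every player has at least $f$ effective items. The \emph{risk} of a test is the sum of two worst-case errors over these matrices. The first is its Type~I error over noiseless objective engines. The second is its Type~II error over biased engines with parameters $A,\gamma$ and no effective ads. Put
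\[
\alpha=\frac Af,\qquad \rho=\frac\gamma\alpha,\qquad
\kappa=\frac{\log(1/\alpha)}{h(\rho)},\qquad
N^*=\frac{\lfloor\kappa\rfloor A}{\gamma}.
\]
For $\rho>1$ we have $\kappa>1$, since $h(\rho)<\log\rho\le\log(1/\alpha)$.

\begin{theorem}\label{thm:sharp}
Consider a sequence of problems with
\[
m\ge2f,\qquad Q=o(f),\qquad\alpha\to0,\qquad\liminf\rho>1,\qquad A/\log(2\kappa)\to\infty.
\]
Suppose that $\kappa\to\kappa_\infty$, where $\kappa_\infty$ is infinite or a non-integer. Fix $\zeta\in(0,1)$.
\begin{enumerate}[label=(\Roman*)]
\item Detection: If $n\ge(1+\zeta)\kappa$ and $nQ\ge(1+\zeta)N^*$, the risk of Algorithm~\ref{alg} with (E2) and $\delta=1/f$ tends to $0$. If moreover $\log\rho/\log\log(1/\alpha)\to\infty$, the same holds with (E3) when objective engines may have arbitrary i.i.d.\ noise.
\item Too few recommendations: If $nQ\le(1-\zeta)\min\{\lfloor\kappa\rfloor,n\}A/\gamma$, every test has risk at least $1-o(1)$.
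\item Too few players: If $n\le(1-\zeta)\kappa$ and $\rho^{\zeta/2}/\log(2\kappa)\to\infty$, every test has risk at least $1-o(1)$. This part needs no restriction on $Q$.
\end{enumerate}
\end{theorem}

When $\kappa_\infty$ is finite, $\rho=\alpha^{-1/\kappa_\infty+o(1)}$, so the extra conditions on $\rho$ in (I) and (III) hold automatically. The least number of players is then exactly $\lfloor\kappa_\infty\rfloor+1$. With that many players or more, the least number of recommendations is $(1+o(1))N^*$.

\begin{proposition}\label{prop:floor}
Let $Q<A$, $m\ge f+A$ and $\beta=(A-Q)/(A+f)$. If $\gamma\le\beta$, every test has risk at least $1$, for every $n$. If objective engines may have i.i.d.\ noise, the same holds for $\gamma<\beta\log(1/\beta)$.
\end{proposition}

All proofs are in Section~\ref{sec:proofs}.

\section{Discussion}

\subsection{Choice of Threshold}

With (E1), and $\phi(a,t)=1$ for $a\ne t$, the algorithm uses the same information as BiAD. In this case Theorem~\ref{thm:main} recovers and strengthens the guarantees of \cite{ksos}. To see this, assume \eqref{eq:old} and take $t=A$ and $\xi=1/2$. Then $x=(1/2-o(1))\gamma nA$ and $x/(nA\phi)\to\infty$, so the left side of \eqref{eq:threshold} is $\omega(\gamma nA)$. Every term of $p(A)$ is at least $1/m$, so the choice $\cC=\cA$ gives $\phi\ge(1-o(1))A/m$. The right side of \eqref{eq:threshold} is therefore
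\[
O(A\log m)+\log(1/\delta)=o(\gamma nA)+\log(1/\delta).
\]
Hence, for any $\delta\ge e^{-\gamma nA}$, detection occurs within $A$ rounds except with probability $e^{-\gamma nA/8}$. In particular, the Type~I error can be $m^{-c}$ for any fixed $c$, with no factor $Q$.

Computing $p(t)$ requires the ratings and the noise distribution, and \cite{ksos} substitutes a heuristic approximation in practice. Choice (E3) gives a valid threshold from a lower bound on the number of effective items alone.

\subsection{Effect of Parameters on Performance}

\noindent\textbf{Number of Players and Recommendations.}
If $\gamma=\alpha^{b}$ with $0<b<1$, then $\kappa_\infty=1/(1-b)$. For a fixed number $n\ge2$ of players, the critical bias probability is thus $(A/f)^{1-1/n+o(1)}$.

For example, let $f=m^{1/2}$, $A=m^{1/5}$ and $\gamma=m^{-1/10}$. The guarantee of \cite{ksos} needs $\omega(m^{1/10}\log m)$ players and $\omega(m^{3/10}\log m)$ recommendations. Here $\kappa_\infty=3/2$, so two players and $(1+o(1))m^{3/10}$ recommendations suffice. Neither number can be reduced.

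\medskip\noindent\textbf{Size of the Ad-Pool.}
The Type~I bound of \cite{ksos} vanishes only for $Q=o(\sqrt m)$, which confines the pool to size $o(\sqrt m)$. Theorem~\ref{thm:sharp} allows pools of size $o(f)$, and $f$ may be proportional to $m$.

\medskip\noindent\textbf{Number of Effective Ads.}
Suppose that a fixed fraction $c<1$ of the pool is effective for the average player. Take $t=\lceil A/\gamma\rceil$ and $\xi=A^{-1/4}$, with $A\to\infty$. Then \eqref{eq:simple} applies with $k=(1-c-o(1))n$ and $x/(nt)=(1-c-o(1))\gamma$. The effect of these ads is only to scale $n$ and $\gamma$ by $1-c$.

\medskip\noindent\textbf{Bias Probability.}
Let $\alpha\to0$. By Theorem~\ref{thm:main}, a single round with enough players detects any $\gamma\ge(1+\zeta)\phi(A,1)$ when no ad is effective. Proposition~\ref{prop:floor} gives the converse for $Q=o(A)$. For such audits, the smallest detectable bias is asymptotic to $\alpha$ without noise, and to $\alpha\log(1/\alpha)$ with arbitrary i.i.d.\ noise.

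\section{Proofs}\label{sec:proofs}

We use the following standard inequalities.
\begin{itemize}
\item A binomial variable $Y$ with mean $\mu$ satisfies $\PP[Y\le(1-\xi)\mu]\le e^{-\xi^2\mu/2}$ and $\PP[Y\ge(1+\xi)\mu]\le e^{-\xi^2\mu/3}$ for $0<\xi\le1$.
\item The exponential moments of a hypergeometric variable are at most those of the binomial variable with the same sample size and mean \cite[Theorem~4]{hoeffding}. The same Chernoff bounds therefore apply to it.
\item Let $Y\ge0$ be a function of independent variables. Suppose that there are functions $Y^{(s)}$, not depending on the $s$th variable, with $0\le Y-Y^{(s)}\le1$ and $\sum_s(Y-Y^{(s)})\le Y$. Then $\PP[Y\le(1-\xi)\EE Y]\le e^{-\xi^2\EE Y/2}$ \cite{blm}.
\end{itemize}
We first prove the three lemmas behind the upper bounds. Lemma~\ref{lem:key} is the main step.

\begin{lemma}\label{lem:exposure}
The choices (E1), (E2) and (E3) are valid.
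\end{lemma}

\begin{proof}
Fix $s=(u,l)$ with $l\le t$, and fix the items already seen. A leading set containing $i$ contains every unseen $j$ with $\hat R_{uj}(l)\ge\hat R_{ui}(l)$. Its size is thus at least the denominator in the definition of $p(t)$. This proves (E1).

Without noise, a leading set that contains an ineffective item contains all the unseen effective items. There are at least $f-t+1$ of these, which proves (E2).

For (E3), let $|\cC|\le a$. Let $\cC'$ be the unseen part of $\cC\cap\cI_u$, and let $\cJ$ be a fixed set of $f-t+1$ unseen effective items. Suppose that $x\ge1$ items of $\cC'$ and $y$ items of $\cJ$ have estimates at least a given level. The corresponding leading set contributes at most $x/(x+y)$ to the maximum defining $\psi_s(\cC)$. Resetting all ratings in $\cC'\cup\cJ$ to $\eta$ cannot decrease $x$ or increase $y$.

Order $\cC'\cup\cJ$ by decreasing noise, breaking ties at random, and let $F_j$ be the fraction of the first $j$ items that lie in $\cC'$. We have shown that $\psi_s(\cC)\le\max_jF_j$. The order is uniform, so $(F_j)$ is a reverse martingale with mean at most $\alpha_{a,t}$. Doob's inequality gives
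\[
\EE\psi_s(\cC)\le\int_0^1\min\{1,\alpha_{a,t}/z\}\,dz=\alpha_{a,t}\log(e/\alpha_{a,t}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
Consider an objective engine, and put $N=nt$ and $\phi=\phi(a,t)$. For every integer $w\ge1$ and every $\lambda\ge0$,
\[
\EE e^{\lambda S_a(t)}\le\big(w(6+2\log w)\big)^a
\exp\Big(N\big[(\phi+3/w)e^\lambda-\phi\big]\Big).
\]
\end{lemma}

\begin{proof}
We replace the union bound over sets of $a$ items by a weighted sum over codes.

\medskip\noindent\emph{Step 1: Codes.}
Call the first $w^2$ positions of a list its \emph{head}, and the rest its \emph{tail}. A \emph{code} $c$ assigns one of the following symbols $c_s$ to each of the $N$ slots.
\begin{center}
\begin{tabular}{llcc}
symbol & items named & size & cost $v(c_s)$\\\hline
blank & none & $0$ & $1$\\
head symbol $r\in[w^2]$ & the item in position $r$ & $1$ & $e^\lambda/r$\\
draw symbol & $X_s$ & $1$ & $e^\lambda$\\
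batch $P\subseteq[zw]$, $|P|=z>w$ & the items in positions $P$ & $z$ & $e^\lambda$
\end{tabular}
\end{center}
Positions beyond the end of a list name nothing. The total size of a code must be at most $a$.

Fix a code and a slot $s=(u,l)$. We define two sets of named items.
\begin{itemize}
\item $\cK_s$ consists of all items named in earlier rounds, together with the items named by head and batch symbols in earlier slots of round $l$.
\item $\cD_s$ consists of the items outside $\cK_s$ that are named by a head or batch symbol anywhere in round $l$, or by a draw symbol in an earlier slot of round $l$.
\end{itemize}
The set $\cK_s$ is determined by $\cH_{l-1}$ and $\epsilon_1(l),\dots,\epsilon_{u-1}(l)$. The set $\cD_s$ is determined by $\cH_{l-1}$, all the noise of round $l$, and the draws before $s$.

Let $\cD'_s$ be the part of $\cD_s$ in the tail of the list of $s$, provided that this part has $W_s$-weight at most $1/w$. Otherwise let $\cD'_s=\emptyset$. Put $\cE_s=(\cK_s\cap\cI_u)\cup\cD'_s$. Then
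\begin{equation}\label{eq:target}
W_s(\cE_s)\le\psi_s(\cK_s)+1/w.
\end{equation}
Define $Z(c)=\prod_sZ_s$, where
\[
Z_s=\begin{cases}
\exp(\lambda\one\{X_s\in\cE_s\})&\text{for a blank},\\
e^\lambda\,\one\{X_s\text{ is in position }r\}&\text{for the head symbol }r,\\
e^\lambda&\text{for a draw symbol or a batch}.
\end{cases}
\]

\medskip\noindent\emph{Step 2: Every set has a code.}
We claim that, on every outcome,
\begin{equation}\label{eq:cover}
e^{\lambda S_a(t)}\le\sum_cZ(c).
\end{equation}
Let $\cC$ be a set of $a$ items attaining $S_a(t)$. We build a code round by round, making two passes through the slots of each round.

In the first pass, at slot $s$, check whether for some $j>w^2$ more than $j/w$ of the first $j$ items of the list belong to $\cC\setminus\cK_s$. If so, write the batch formed by the positions of these items. Their number $z$ satisfies $z>w$ and $j<zw$, so this is a legal symbol. If there is no such $j$, but $X_s$ belongs to $\cC\setminus\cK_s$ and lies in the head, write its head symbol.

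In the second pass, visit the remaining slots in order. Write a draw symbol if $X_s\in\cC\setminus(\cK_s\cup\cD_s)$, and a blank otherwise.

In both passes, the sets consulted depend only on symbols already written. Every named item belongs to $\cC$ and is named only once, so the total size is at most $a$. Every nonblank slot has $Z_s=e^\lambda$, and every blank slot has $Z_s\ge1$.

It remains to show that a blank slot with $X_s\in\cC\cap\cI_u$ has $X_s\in\cE_s$. This is clear if $X_s\in\cK_s$. Otherwise $X_s\in\cD_s$, because no draw symbol was written, and $X_s$ is in the tail, because no head symbol was written. Since no batch was written, $\cD_s\subseteq\cC\setminus\cK_s$ occupies at most a fraction $1/w$ of every leading set that reaches the tail. As $W_s$ is a mixture of uniform distributions on leading sets, the tail part of $\cD_s$ has weight at most $1/w$. Hence $X_s\in\cD'_s$. Thus $Z(c)\ge e^{\lambda S_a(t)}$ for this code, which proves \eqref{eq:cover}.

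\medskip\noindent\emph{Step 3: The expectation for a fixed code.}
Put $\theta=e^\lambda-1$. Let $\cG_l$ be generated by $\cH_{l-1}$ and all the estimates and weights of round $l$. For each slot $s$ of that round, \eqref{eq:target} and the bound $1/r$ on the weight of position $r$ give
\[
\EE[Z_s\mid\cG_l,\ \text{draws before }s]\le v(c_s)\big(1+\theta(\psi_s(\cK_s)+1/w)\big).
\]
The right side is $\cG_l$-measurable. Integrating out the draws from player $n$ down to player $1$, we obtain
\[
\EE\Big[\prod_{s\text{ in round }l}Z_se^{-\theta(e_s(\cK_s)+1/w)}\Bigm|\cG_l\Big]
\le\prod_{s\text{ in round }l}v(c_s)\,
\frac{1+\theta(\psi_s(\cK_s)+1/w)}{e^{\theta(e_s(\cK_s)+1/w)}}.
\]
The fraction for player $u$ depends only on $\cH_{l-1}$ and the noise rows $1,\dots,u$. Given $\cH_{l-1}$ and rows $1,\dots,u-1$, both $\cK_s$ and the items seen by $u$ are fixed. The conditional mean of $\psi_s(\cK_s)$ is then at most $e_s(\cK_s)$, so the conditional mean of the fraction is at most $1$. Integrating out the rows in reverse order, and then the rounds in reverse order, yields
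\[
\EE\Big[Z(c)\exp\Big(-\theta\sum_s\big(e_s(\cK_s)+1/w\big)\Big)\Big]\le\prod_sv(c_s).
\]
On every outcome, all the sets $\cK_s$ lie in the set of items named by $c$, which has size at most $a$. Since each $e_s$ is nondecreasing, $\sum_se_s(\cK_s)\le N\phi$. Therefore
\begin{equation}\label{eq:onecode}
\EE Z(c)\le e^{\theta N(\phi+1/w)}\prod_sv(c_s).
\end{equation}

\medskip\noindent\emph{Step 4: Summing over codes.}
Let $y=1/(w(6+2\log w))$. There are $\binom{zw}{z}\le(ew)^z$ batches of size $z$, and $ewy\le1/2$. The sum of $v\cdot y^{\text{size}}$ over all symbols is thus at most
\[
1+e^\lambda\Big[y\Big(1+\sum_{r\le w^2}\frac1r\Big)+\sum_{z>w}2^{-z}\Big]\le1+\frac{2e^\lambda}w.
\]
Since $y<1$ and codes have total size at most $a$, it follows that
$\sum_c\prod_sv(c_s)\le y^{-a}\exp(2Ne^\lambda/w)$. Combining this with \eqref{eq:cover} and \eqref{eq:onecode} proves the lemma.
\end{proof}

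\begin{lemma}\label{lem:ads}
For a biased engine and $\xi\in(0,1)$, with probability at least $1-e^{-\xi^2\nu(t)/2}$,
\[
S_A(t)\ge(1-\xi)\nu(t)-\sum_uf_u(\eta,\cA).
\]
Moreover, $\nu(t)\ge(1-(2A)^{-1/2})\,n\min\{\gamma t,A\}$.
\end{lemma}

\begin{proof}
Let $Y_u$ count the successful coins of player $u$ in $t$ rounds. This player sees at least $\min\{Y_u,A\}$ distinct ads, of which at most $f_u(\eta,\cA)$ are effective. Put $Y=\sum_u\min\{Y_u,A\}$, so that $\EE Y=\nu(t)$. Let $Y^{(s)}$ be its value when coin $s$ is set to failure. Then $Y-Y^{(s)}$ is $1$ for a successful coin of a player with $Y_u\le A$, and is $0$ otherwise. The inequality of \cite{blm} therefore gives the first claim.

For the second, put $\mu=\min\{\gamma t,A\}$ and let $Y'\sim\Bin(t,\mu/t)$, which is stochastically at most $Y_u$. It suffices to show that $\EE(Y'-A)_+\le\mu/\sqrt{2A}$. If $\mu\ge A/2$, this follows from $\EE(Y'-A)_+\le\frac12\EE|Y'-\mu|\le\frac12\sqrt\mu$. If $\mu<A/2$, then $(Y'-A)_+\le(Y'-\mu)^2/(4(A-\mu))$, whose mean is at most $\mu/(2A)$.
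\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Type I Error}

Fix $a$ and $t$. Write $N=nt$, $\phi=\phi(a,t)$, $\tau=\tau(\phi)$ and $x=T(a,t)$. By \eqref{eq:threshold}, $\log(x/(N\phi))\ge h(x/(N\phi))>\tau$. Hence $e^\lambda=x/((1+\tau)N\phi)$ defines a positive $\lambda$. Apply Lemma~\ref{lem:key} with $w=w(\phi)$, for which $3/w\le\tau\phi$. Markov's inequality gives
\begin{align*}
\PP[S_a(t)\ge x]&\le\exp\big(a\Lambda(\phi)-\lambda x+x-N\phi\big)\\
&=\exp\Big(a\Lambda(\phi)-x\Big[h\Big(\frac x{N\phi}\Big)-\log(1+\tau)\Big]\Big)
\le\frac\delta{a(a+1)t(t+1)}.
\end{align*}
These bounds sum to at most $\delta$ over all $a$ and $t$.

\subsubsection*{Type II Error}

The first assertion is immediate from Lemma~\ref{lem:ads}. For the second, put $L=\log(e/\phi)\ge1$. Then $w(\phi)\le4L/\phi$ and $6+2\log w(\phi)\le9L$, so $e^{\Lambda(\phi)}\le36L^2/\phi$. The second inequality in \eqref{eq:simple} thus gives $\log(x/(nt\phi))\ge3+\Lambda(\phi)/k$. Since $h(\rho)\ge\log\rho-1$ and $\tau\le1$, the left side of \eqref{eq:threshold} is at least $x+A\Lambda(\phi)$. The first inequality in \eqref{eq:simple} now gives $x\ge T(A,t)$.\qed

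\subsection*{Hiding Ads in an Objective Engine}

The lower bounds rest on one more lemma. Let $(X_s)$ be the recommendations of an objective engine in $Q$ rounds. Let $V$ be a finitely valued random variable, jointly distributed with them, which determines a pool $\cA$ of $A$ items that are ineffective for every player. Put
\[
\gamma_s=\PP[X_s\in\cA\mid V,\ (X_{s'})_{s'<s}].
\]
Call slot $s$ \emph{bad} if $\gamma_s<\gamma$ and its player has not yet seen all of $\cA$.

\begin{lemma}\label{lem:hide}
Every test has risk at least $1-\PP[\text{some slot is bad}]$.
\end{lemma}

\begin{proof}
For each value of $V$ we define a biased engine with the corresponding pool. Until the first bad slot, it samples $X_s$ from its conditional law given $V$ and the earlier recommendations. If $\gamma_s\ge\gamma$, this law can be written as $\gamma P_1+(1-\gamma)P_2$, where $P_1$ is the law conditioned on $X_s\in\cA$ and $P_2$ is a distribution on unseen items. The engine tosses its fresh coin and samples from $P_1$ or $P_2$ accordingly. If the player has seen every ad, the coin imposes no constraint. From the first bad slot on, the engine follows any biased strategy.

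Averaged over $V$, the output of these engines can be coupled with $(X_s)$ so that the two agree unless a bad slot occurs. The feedback then agrees too, since the rating matrix is the same. So the Type~I error and the average Type~II error sum to at least the stated bound.
\end{proof}

Parts (II) and (III) of Theorem~\ref{thm:sharp} use the following construction. Its parameters are integers $M\in[A,f]$ and $1\le k\le G\le n$, and a probability $q$.

All players give rating $\eta$ to the same $f$ items, rating $\eta-1$ to the same $M$ \emph{decoys}, and rating $\eta-2$ to the rest. The first $d=f+M$ of these items form the \emph{core}. The objective engine has no noise and shows a uniformly random unseen core item. After round $d$ it shows a uniformly random unseen item.

We generate its output as follows. Partition the players into $G$ groups. For each group $g$, independently, form a set $V_g$ by including each core item independently with probability $q$. Let $\sigma_g$ list $V_g$ in uniformly random order, followed by the rest of the core in uniformly random order. The $\sigma_g$ are then independent uniform permutations of the core.

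Consider a slot $(u,l)$ with $l\le d$, and suppose that the group $g$ of player $u$ has seen $j$ distinct items so far. With probability $(d-j)/(d-l+1)$, show $\sigma_g(j+1)$. Otherwise show a uniform choice among the $j-l+1$ items seen by the group but not by $u$. Given the earlier recommendations, each core item unseen by $u$ has probability $1/(d-l+1)$. The output thus has the required law.

Take $V=(V_1,\dots,V_G)$. A decoy is \emph{eligible} if it lies in exactly $k$ of these sets, which has probability $\pi=\PP[\Bin(G,q)=k]$. Let $\cA$ consist of the first $A$ eligible decoys, or of the first $A$ decoys if too few are eligible. If
\begin{equation}\label{eq:enough}
M\pi\ge2A,
\end{equation}
there are enough eligible decoys except with probability $e^{-A/4}$. Conditioned on there being enough, each $A_g:=|\cA\cap V_g|$ has law $\Bin(A,k/G)$.

For $j<|V_g|$, let $F_{g,j}$ be the fraction of ads among the last $|V_g|-j$ members of $V_g$ in the order $\sigma_g$. Given $V$ and the earlier recommendations, the members of $V_g$ not yet shown to the group are in uniform order. So in a slot whose group has seen $j<|V_g|$ distinct items,
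\begin{equation}\label{eq:rate}
\gamma_s\ge\frac{d-j}{d-l+1}\,F_{g,j}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:sharp}}

All inequalities are for sufficiently late terms of the sequence. The hypotheses imply that $A\to\infty$, that $h(\rho)$ is bounded away from $0$, and that $\kappa=O(\log(1/\alpha))$.

\subsubsection*{Detection}

The Type~I error is at most $1/f$. For a biased engine take $t=\lceil(1+\zeta)N^*/n\rceil$. Then $t\le Q$ and $\gamma t\le A+1$. By Lemma~\ref{lem:ads} with $\xi=\nu(t)^{-1/4}$, with probability tending to $1$,
\begin{equation}\label{eq:signal}
S_A(t)\ge(1-o(1))\gamma nt\ge(1+\zeta-o(1))\lfloor\kappa\rfloor A.
\end{equation}
Assume this event. For $\zeta A/4\le a\le A$, both (E2) and (E3) give $\phi(a,t)=\alpha^{1+o(1)}$. Also, $\log f=\log A+\log(1/\alpha)=o(A\log(1/\alpha))$. For such $a$, the right side of \eqref{eq:threshold} is therefore
\begin{equation}\label{eq:rhs}
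(1+o(1))\,a\log(1/\alpha).
\end{equation}

\begin{enumerate}[label=(\roman*):]
\item $\kappa_\infty=\infty$. Take $a=A$. Under (E2) we have $\phi\sim\alpha$, so
\[
h\big(S_A(t)/(nt\phi)\big)-\tau(\phi)\ge(1-o(1))h(\rho).
\]
This also holds under (E3), where the additional loss is $O(\log\log(1/\alpha))=o(h(\rho))$. By \eqref{eq:signal}, the left side of \eqref{eq:threshold} at $x=S_A(t)$ is at least $(1+\zeta-o(1))A\log(1/\alpha)$. This exceeds \eqref{eq:rhs}.

\item $\kappa_\infty<\infty$. Put $k=\lfloor\kappa_\infty\rfloor$ and $a=\lceil\zeta A/4\rceil$. By \eqref{eq:signal}, $S_A(t)\ge kA+a$. The counts are integers, so either the $a$ largest are all at least $k+1$, or the next $A-a$ are all at most $k$. Both cases give $S_a(t)\ge(k+1)a$. We also have $S_a(t)\ge(a/A)S_A(t)\ge\zeta\gamma nt/5$, and hence
\[
h\big(S_a(t)/(nt\phi)\big)-\tau(\phi)\ge\log\rho-o(\log(1/\alpha))\ge(1/\kappa_\infty-o(1))\log(1/\alpha).
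\]
Since $k+1>\kappa_\infty$, the left side of \eqref{eq:threshold} at $x=S_a(t)$ exceeds \eqref{eq:rhs}.
\end{enumerate}
In either case the algorithm accepts $H_1$ by round $t$.

\subsubsection*{Too Few Recommendations}

Put
\[
k=\Big\lceil\frac{\gamma nQ}{(1-\zeta/2)A}\Big\rceil,\qquad
\xi=\max\Big\{\frac Qf,\ \frac1{\log(1/\alpha)},\ \Big(\frac{\log(2\kappa)}A\Big)^{1/5}\Big\}.
\]
Then $k\le\min\{\lfloor\kappa\rfloor,n\}$ and $k\le(1-\zeta/2)\kappa+1$. Whether $\kappa_\infty$ is finite or infinite, it follows that $\limsup k/\kappa<1$. Moreover, $\xi\to0$ and $\xi^3A/\log(3\kappa/\xi)\to\infty$.

Let $b=\max\{1,\lfloor\xi n/k\rfloor\}$, and use $G=\lceil n/b\rceil$ groups of at most $b$ players each. Then
\begin{equation}\label{eq:groups}
bG\le(1+\xi)n,\qquad G\le3k/\xi,\qquad k/G\le\max\{k/n,\xi\}\le1.
\end{equation}
Finally, take
\[
M=\lceil\xi f\rceil,\qquad
\rho'=(1+\sqrt\xi)\frac{\gamma d}A=(1+o(1))\rho,\qquad
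q=\frac k{G\rho'}.
\]

\medskip\noindent\emph{There are enough eligible decoys.}
The distribution $\Bin(G,k/G)$ has mode $k$, and so gives it mass at least $1/(G+1)$. Comparing $\pi$ with this mass gives
\begin{align*}
-\log\big((G+1)\pi\big)&\le k\log\rho'+(G-k)\log\frac{1-k/G}{1-q}\\
&\le k\log\rho'-(G-k)(k/G-q)\ \le\ kh(\rho')+k^2/G,
\end{align*}
where the terms containing $G-k$ are zero if $G=k$. From $k\le n$, $k\le2\rho nQ/f+1$ and \eqref{eq:groups}, we get
\[
k^2/G\le1+k\big(\xi+\min\{1,2\rho Q/f\}\big).
\]
The minimum is $o(h(\rho))$. Indeed, it tends to $0$ when $\rho\le\sqrt{f/Q}$, and $h(\rho)\to\infty$ otherwise. Since $G=O(\log^2(1/\alpha))$, we conclude that
\[
\log(1/\pi)\le(k/\kappa+o(1))\log(1/\alpha).
\]
Thus $M\pi/A\ge\xi\pi/\alpha\to\infty$, and \eqref{eq:enough} holds.

\medskip\noindent\emph{No slot is bad.}
Put $\mu=kA/G\ge\xi A/3$, and note that $dq=\mu/((1+\sqrt\xi)\gamma)\ge\mu/2$. By the Chernoff bounds, except with probability $e^{-A/4}+3Ge^{-\xi^2\mu/6}=o(1)$, every group satisfies
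\begin{equation}\label{eq:typical}
A_g\ge(1-\xi)\mu,\qquad(1-\xi)dq\le|V_g|\le(1+\xi)dq.
\end{equation}
Fix such a value of $V$. A group sees at most $J=bQ$ distinct items, and
\[
J\le(1+\xi)\frac{nQ}G\le(1+\xi)(1-\zeta/2)\frac\mu\gamma\le(1-\zeta/4)|V_g|.
\]
We also have $J\le\xi d$. For $b=1$ this follows from $Q\le\xi f$. For $b>1$ it follows from $J\le\xi nQ/k\le\xi A/\gamma\le\xi f$.

Given $V$, the sequence $(F_{g,j})_{0\le j\le J}$ is a martingale. The count $(|V_g|-J)F_{g,J}$ is hypergeometric with mean at least $\zeta A_g/4$. Apply Doob's inequality to the submartingale $e^{-\lambda F_{g,j}}$, compare its final expectation with the binomial one, and optimize over $\lambda>0$. This gives
\[
\PP\Big[\min_{j\le J}F_{g,j}\le(1-\xi)F_{g,0}\Bigm|V\Big]\le e^{-\xi^2\zeta A_g/8}.
\]
The sum of these probabilities over the groups is $o(1)$, by the choice of $\xi$. Outside these events, \eqref{eq:rate} and \eqref{eq:typical} show that every slot has
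\[
\gamma_s\ge(1-\xi)^2\frac{A_g}{|V_g|}\ge\frac{(1-\xi)^3}{1+\xi}(1+\sqrt\xi)\gamma\ge\gamma.
\]
Lemma~\ref{lem:hide} proves (II).

\subsubsection*{Too Few Players}

Put $D=\rho^{\zeta/2}/8$, so that $D/\log(2\kappa)\to\infty$ and $\rho\to\infty$. Make each player a separate group, and take
\[
k=G=n,\qquad M=f,\qquad q=\frac1{4D\rho}=2\rho^{-1-\zeta/2}.
\]
Since $h(\rho)\sim\log\rho$ and $n\le(1-\zeta)\kappa$, we have $n(1+\zeta/2)\log\rho\le\log(1/\alpha)$. Hence $\pi=q^n\ge2\alpha$, which is \eqref{eq:enough}. Also, $dq=A/(2D\gamma)$ and $dq\ge2f\pi\ge4A$. So, except with probability $e^{-A/4}+ne^{-A}$, every $V_g$ contains $\cA$ and has size at most $2dq$. Fix such a value of $V$. The ads then form a fraction at least $D\gamma$ of each $V_g$.

For a group of one player, the first factor in \eqref{eq:rate} equals $1$. A player who has seen all of $V_g$ has seen every ad. A bad slot therefore requires that, for some $r$, the last $r$ members of $V_g$ contain exactly $i$ ads, where $1\le i<\gamma r$. In that case the last $\lceil i/\gamma\rceil$ members contain at most $i$ ads.

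For fixed $i$, the latter count is hypergeometric with mean at least $Di\ge2i$. It is thus at most $i$ with probability at most $e^{-Di/8}$. Summing over $i$ and over the players, the probability that any slot is ever bad is at most
\[
e^{-A/4}+ne^{-A}+2ne^{-D/8}.
\]
This tends to $0$ because $n\le\kappa$. Lemma~\ref{lem:hide} proves (III).\qed

\subsection*{Proof of Proposition~\ref{prop:floor}}

We apply Lemma~\ref{lem:hide} with a constant $V$. Take a core of $f$ effective items and $A$ decoys, and let $\cA$ be the set of all decoys. In the first $Q$ rounds, ads form a fraction at least $\beta$ of each player's unseen core items. The noiseless engine that samples uniformly from these items has $\gamma_s\ge\beta$. This proves the first claim.

For the second, give the effective items, the decoys and the remaining items the ratings $\eta$, $\eta-z$ and $\eta-1/z$, where $z>0$. Use standard Gaussian noise. Let $J$ be the position of the first ad in the list, and let the engine sample uniformly from the first $J$ items. This engine is objective, and it shows an ad with conditional probability $\EE[1/J]$.

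As $z\downarrow0$, the law of the list converges to one in which the unseen core items come first, in uniform order. Under this limit $\PP[J>j]\le(1-\beta)^j$, so
\[
\EE[1/J]\ge\sum_{j\ge1}\frac{\beta(1-\beta)^{j-1}}j=\frac{\beta\log(1/\beta)}{1-\beta}>\gamma.
\]
There are finitely many possible sets of seen items. Hence, for small enough $z$, no slot is bad.\qed

\section{Conclusion}

The cost of detecting sponsored recommendations depends on the ratio of ads to effective items and on the bias probability, and not on the size of the database. Under polynomial scaling with $\gamma$ polynomially larger than $A/f$, a constant number of players suffices. A single algorithm, which knows only a lower bound on the number of effective items, then attains both the least number of players and the asymptotically least number of recommendations.

We have not determined the exact thresholds when $\kappa$ tends to an integer, or for noisy engines when $\rho$ is only polylogarithmic in $f/A$. The lower bounds are worst-case statements, and the engines behind them know who the players are. Fewer recommendations may suffice against more restricted ad strategies.

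\end{document}
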